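# A Short Proof That Regularized Radial Basis Function Networks Approximate the Nadaraya–Watson Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yee and Haykin's approximation theorem states that the *Nadaraya–Watson regression estimate (NWRE)* can be approximated at explicit rates, both uniformly and in mean square (m.s.), by a regularized *radial basis function network (RBFN)*. We derive both parts from one observation: the network output is itself an NWRE, formed from slightly perturbed targets. The triangle inequality bounds the perturbation, so no resolvent estimate, matrix norm, or kernel moment is needed. Both rates improve, and three hypotheses of the m.s. part go unused. The uniform part is proved for the original network. In the m.s. part, one scaling exponent is raised over part of the parameter range, and an example shows that no smaller exponent works in general.**

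***Index Terms*—Kernel regression, Nadaraya–Watson estimate, neural networks, radial basis functions, regularization.**

## I. Introduction

A RADIAL kernel and a training set give rise to two standard regression estimates. The regularized *radial basis function network (RBFN)* [1] obtains its weights from a linear system involving all of the data, whereas the *Nadaraya–Watson regression estimate (NWRE)* [2], [3] simply takes a local average. The two have been compared from several directions. In [4], regularization networks are placed in a common framework with other approximation schemes, including kernel regression. In [5], kernel regression is used to establish the consistency of normalized RBFN's without regularization. More recently, the two estimates have been compared as ways of mixing tokens in a transformer [6].

The result that concerns us is the main approximation theorem of Yee and Haykin [7, Theorem 1]; see also the thesis [8]. They multiply the targets by a large constant and make the regularization parameter proportional to the denominator of the NWRE. Their proof starts from a perturbation bound for the difference of two inverse matrices. Its m.s. part then requires moment estimates for the basis function vector, the interpolation matrix, and a negative power of the density estimate. We know of no later simplification, and our comparisons are with the proof printed in [7].

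We keep their form of network and replace the analysis. Two classical ideas are used: the weights of a regularization network are proportional to its residuals [1], and a diagonally dominant system can be controlled by inspecting a largest coordinate, as in [9]. The contribution is to notice that, for this form of network, the first idea turns the output into an NWRE exactly. It then remains only to compare two averages having the same weights.

Section II states the theorem, which is proved in Appendix A. Section III discusses its hypotheses and the choice of scaling. The separate result of [7] on prediction risk is not considered here.

## II. The Regularized Network as a Kernel Regression Estimate

Let $T_n \triangleq \{(\boldsymbol Z(i),Y(i))\}_{i=1}^n$ be a random training set in $\mathbb R^d\times\mathbb R$. Let $K'$ be a bounded, non-negative, measurable kernel with supremum $C>0$, and set $K\triangleq K'/C$, so that $0\le K\le1$. The bandwidths satisfy

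$$h_n\to0,\qquad nh_n^d\to\infty. \tag{1}$$

Define the basis functions, their sum, and the *Parzen window estimate* $\tilde p_n$ by

$$g_j(\boldsymbol z)\triangleq K(\|\boldsymbol z-\boldsymbol Z(j)\|/h_n),\qquad s_n(\boldsymbol z)\triangleq\sum_{j=1}^n g_j(\boldsymbol z)=\frac{nh_n^d\,\tilde p_n(\boldsymbol z)}{C}. \tag{2}$$

The NWRE is the average

$$\tilde f_n'(\boldsymbol z)\triangleq\sum_{j=1}^n W_{n,j}(\boldsymbol z)Y(j),\qquad W_{n,j}\triangleq g_j/s_n, \tag{3}$$

with the usual value of zero where $s_n(\boldsymbol z)=0$.

Let $\boldsymbol G_n\triangleq[g_j(\boldsymbol Z(i))]_{i,j=1}^n$ be the *interpolation matrix*, and let $\boldsymbol Y_n\triangleq[Y(j)]_{j=1}^n$. The networks of the class $F_{\boldsymbol z}$ have the form

$$\tilde f_{n,\infty}(\boldsymbol z)\triangleq\sum_{j=1}^n w_j g_j(\boldsymbol z),\qquad (\boldsymbol G_n+\lambda_n(\boldsymbol z)\boldsymbol I)\boldsymbol w=a_n\boldsymbol Y_n. \tag{4}$$

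The regularization parameter, and with it $\boldsymbol w$, may depend on the input $\boldsymbol z$. The target scaling $a_n>0$, which we call the *gain*, may not. The construction in [7, Appendix A] takes $a_n=n^\alpha$ and

$$\lambda_n(\boldsymbol z)=a_n s_n(\boldsymbol z). \tag{5}$$

*Theorem 1 (Yee and Haykin [7]):* Let the $\boldsymbol Z(i)$ have a common density $p$, and let $D\subset\mathbb R^d$ be compact with $m\triangleq\inf_D p>0$. Write $L\triangleq\sup_D p$ and $\ell_n\triangleq\log(2C/(h_n^dm))/\log n$.

1) Suppose that $|Y(i)|<M$ almost surely (a.s.) for every $i$ and that

$$\sup_{\boldsymbol z\in D}|\tilde p_n(\boldsymbol z)-p(\boldsymbol z)|\to0\quad\text{a.s.} \tag{6}$$

Then there is an $N$ such that, for each $n>N$ and $\alpha>\max(2,\ell_n)$, some $\tilde f_{n,\infty}\in F_{\boldsymbol z}$ satisfies

$$\sup_{\boldsymbol z\in D}|\tilde f_{n,\infty}(\boldsymbol z)-\tilde f_n'(\boldsymbol z)|=\mathcal O(C^2Mn^{-\alpha}h_n^{-2d}m^{-2})\to0\quad\text{a.s.} \tag{7}$$

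2) Suppose that $\mathbb E[Y^2(i)]<M^2$ for every $i$ and that, for positive constants $R_1,R_2,R_3,\nu$,

$$\sup_{\boldsymbol z\in D}\mathbb E[|\tilde p_n(\boldsymbol z)-p(\boldsymbol z)|^2]\to0, \tag{8}$$

$$\lim_{n\to\infty}\sup_{\boldsymbol z\in D}\big(|\tilde f_{n,\infty}(\boldsymbol z)|+|\tilde f_n'(\boldsymbol z)|\big)<R_1\quad\text{a.s.}, \tag{9}$$

$$\sup_{i\ne j}\ \sup_{\boldsymbol x,\boldsymbol y}\frac{p_{ij}(\boldsymbol x,\boldsymbol y)}{p(\boldsymbol x)p(\boldsymbol y)}<R_2, \tag{10}$$

$$\lim_{n\to\infty}\inf_{\boldsymbol z\in D}n^{\nu+1}h_n^d\,\tilde p_n(\boldsymbol z)>R_3\quad\text{a.s.}, \tag{11}$$

where $p_{ij}$ is the density of $(\boldsymbol Z(i),\boldsymbol Z(j))$. Then there is an $N$ such that, for each $n>N$ and $\alpha>\max(1,\nu,\ell_n)$, some $\tilde f_{n,\infty}\in F_{\boldsymbol z}$ satisfies

$$\sup_{\boldsymbol z\in D}\mathbb E[|\tilde f_{n,\infty}(\boldsymbol z)-\tilde f_n'(\boldsymbol z)|^2]=\mathcal O\big(C^2M\sqrt L\,\|p\|_2\|K\|_2^2\,n^{-\alpha}h_n^{-d}m^{-2}\big)\to0. \tag{12}$$

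*Proof:* See Appendix A. □

The proof gains a factor $h_n^d$ in each of (7) and (12), and it makes no use of (8)–(10). Both networks obey (5). In part 1, the gain is the original $n^\alpha$. In part 2, it is $n^\beta$, where

$$\beta\triangleq\max(\alpha,\ \nu+1+\alpha/2), \tag{13}$$

which is again the original gain when $\alpha\ge2\nu+2$.

## III. Hypotheses and Gain in the Mean-Square Case

### A. Lower Bound on the Density Estimate

The proof in [7] uses its a.s. limit conditions inside expectations, as bounds valid beyond a nonrandom index. Appendix A treats (11) in the same way. One could also read (11) more weakly, allowing that index to depend on the sample path. The next result shows that Theorem 1 holds under this reading too, because the familiar device of putting a floor under the denominator removes the need for (11) altogether. The price is a less explicit gain.

*Theorem 2:* Assume only that the $\boldsymbol Z(i)$ have a common density, that $D$ is compact, and that $\mathbb E[Y^2(i)]<M^2$ for every $i$. For each $n\ge1$ and $\alpha>0$, there are nonrandom $a_n,\eta>0$ such that the network (4) with $\lambda_n(\boldsymbol z)=a_n\max(s_n(\boldsymbol z),\eta)$ satisfies

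$$\sup_{\boldsymbol z\in D}\mathbb E[|\tilde f_{n,\infty}(\boldsymbol z)-\tilde f_n'(\boldsymbol z)|^2]\le4M^2n^{-2\alpha}. \tag{14}$$

*Proof:* See Appendix B. □

### B. Choice of Gain

Theorem 1 asserts the existence of a network and leaves the gain free. It is still natural to ask whether the increase from $\alpha$ to (13) is merely a convenience. In fact, it is forced.

*Theorem 3:* Let $\nu>0$, $\alpha>\max(1,\nu)$, and $0<b<\nu+1+\alpha/2$. There is an example with $d=1$, a stationary process, and a Gaussian kernel in which the network (4), (5) with gain $n^b$ satisfies every hypothesis of part 2 of Theorem 1 but violates (12).

*Proof:* See Appendix C. □

Taking $b=\alpha$ shows that the particular network of [7] can fail to satisfy (12) whenever $\alpha<2\nu+2$. This agrees with a requirement that $\alpha$ be sufficiently large, which appears after [7, eq. (54)] but is not carried into the statement of the theorem. Thus (13) keeps the original exponent wherever it is valid in general, and otherwise raises it by the least possible amount.

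## IV. Conclusion

When the regularization parameter equals the gain times the sum of the basis functions, a regularized RBFN is exactly an NWRE with perturbed targets. One deterministic bound on the perturbation yields both the uniform and the m.s. approximation theorems. Since the bound holds for each realization of the training set, the dependence structure of the time series never enters the argument.

## Appendix A
## Proof of Theorem 1

Write $\bar Y_n\triangleq n^{-1}\sum_{j=1}^n|Y(j)|$.

*Lemma 1:* Fix a training set and an input $\boldsymbol z$ with $\lambda\triangleq\lambda_n(\boldsymbol z)>n$. Then (4) has a unique solution $\boldsymbol w$, and $\boldsymbol v\triangleq(\lambda/a_n)\boldsymbol w$ satisfies

$$\delta\triangleq\max_j|Y(j)-v_j|\le\frac{n\bar Y_n}{\lambda-n}. \tag{15}$$

If (5) also holds, then $|\tilde f_{n,\infty}(\boldsymbol z)-\tilde f_n'(\boldsymbol z)|\le\delta$.

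*Proof:* In terms of $\boldsymbol v$, the system (4) reads

$$\lambda(\boldsymbol Y_n-\boldsymbol v)=\boldsymbol G_n\boldsymbol v. \tag{16}$$

The entries of $\boldsymbol G_n$ have modulus at most one, so any solution satisfies

$$\lambda\delta\le\sum_j|v_j|\le n\bar Y_n+n\delta,$$

which is (15). For zero targets, this forces $\boldsymbol v=\boldsymbol 0$, so the system is nonsingular. Under (5), we have $w_j=v_j/s_n(\boldsymbol z)$, and therefore

$$\tilde f_{n,\infty}(\boldsymbol z)=\sum_j W_{n,j}(\boldsymbol z)\,v_j. \tag{17}$$

This is the average (3) with each target moved by at most $\delta$. □

*Main Proof:* In both parts, choose $\lambda_n$ by (5).

1) Take $a_n=n^\alpha$. By (6), along almost every sample path, $\tilde p_n\ge3m/4$ on $D$ for all $n$ beyond some $N\ge1$. The condition $\alpha>\ell_n$ says that $n^\alpha h_n^dm>2C$. Hence, on $D$,

$$\lambda\ge\frac{3n^{\alpha+1}h_n^dm}{4C}>\frac{3n}2.$$

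Thus $\lambda-n\ge\lambda/3$, and Lemma 1 with $\bar Y_n\le M$ gives

$$\sup_D|\tilde f_{n,\infty}-\tilde f_n'|\le4CMn^{-\alpha}h_n^{-d}m^{-1}. \tag{18}$$

2) Take $a_n=n^\beta$ with $\beta$ as in (13). By (11), there is an $N\ge(2C/R_3)^2$ such that $s_n\ge R_3n^{-\nu}/C$ on $D$ a.s. for $n>N$. (If this index is allowed to be random, use Theorem 2 instead.) Since $\alpha>1$, we have on $D$

$$\lambda\ge\frac{R_3\,n^{1+\alpha/2}}{C}\ge2n.$$

Thus $\lambda-n\ge\lambda/2$, and Lemma 1 bounds the error by $(2C/R_3)n^{-\alpha/2}\bar Y_n$. As $\mathbb E[\bar Y_n^2]\le n^{-1}\sum_j\mathbb E[Y^2(j)]\le M^2$, it follows that

$$\sup_D\mathbb E[|\tilde f_{n,\infty}-\tilde f_n'|^2]\le(2CM/R_3)^2\,n^{-\alpha}. \tag{19}$$

Up to constants independent of $n$ and $\alpha$, the bounds (18) and (19) are $h_n^d$ times the rates required in (7) and (12). Those rates are $\mathcal O((nh_n^d)^{-2})$ and $\mathcal O((nh_n^d)^{-1})$, respectively, so (1) completes the proof. □

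The same argument accommodates signed kernels with $|K|\le1$. The last assertion of Lemma 1 then acquires the factor $\sum_j|W_{n,j}|\le n/s_n$. In part 1, this factor is at most $4C/(3h_n^dm)$, which turns (18) into (7). In part 2, it is at most $Cn^{\nu+1}/R_3$ and is offset by adding $\nu+1$ to $\beta$.

## Appendix B
## Proof of Theorem 2

Fix $n$ and $\alpha$. Given $\eta>0$, take $a_n=(n+n^{\alpha+1})/\eta$. Then $\lambda_n\ge n+n^{\alpha+1}$ everywhere, and (15) gives $\delta\le n^{-\alpha}\bar Y_n$.

Where $s_n(\boldsymbol z)=0$, both estimates vanish. Elsewhere, the network output is the right-hand side of (17) multiplied by $\min(1,s_n(\boldsymbol z)/\eta)$. Since $|\tilde f_n'|\le n\bar Y_n$, we obtain

$$|\tilde f_{n,\infty}(\boldsymbol z)-\tilde f_n'(\boldsymbol z)|\le n^{-\alpha}\bar Y_n+n\bar Y_n\,I(0<s_n(\boldsymbol z)<\eta), \tag{20}$$

where $I$ denotes an indicator.

The event in (20) requires that some $\boldsymbol z-\boldsymbol Z(j)$ lie in $A_\eta\triangleq\{\boldsymbol x:0<K(\|\boldsymbol x\|/h_n)<\eta\}$. For any ball $B$ about the origin, its probability is therefore at most

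$$n\,P(\boldsymbol z-\boldsymbol Z(1)\notin B)+n\int_{\boldsymbol z-(A_\eta\cap B)}p(\boldsymbol x)\,d\boldsymbol x.$$

Because $D$ is bounded, a large $B$ makes the first term uniformly small on $D$. With $B$ fixed, the sets $A_\eta\cap B$ decrease to the empty set as $\eta\downarrow0$, so their Lebesgue measure tends to zero. Since $p$ is integrable, the second term then tends to zero uniformly in $\boldsymbol z$.

The probability of the event thus tends to zero uniformly on $D$. As $\bar Y_n^2$ is integrable, we can choose $\eta$ so that the last term of (20) has root mean square at most $Mn^{-\alpha}$ for all $\boldsymbol z\in D$. The first term obeys the same bound, and (14) follows. □

## Appendix C
## Proof of Theorem 3

We construct an input process that occasionally stays away from $D$ for the whole training period.

*Construction:* Choose $r>0$ with $b-\alpha/2<r^2<\min(b,\nu+1)$. Then choose $0<\epsilon<r/2$ so small that

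$$(r+2\epsilon)^2<\min(b,\nu+1),\qquad \gamma\triangleq\epsilon+2\big(b+4\epsilon^2-(r-\epsilon)^2\big)<\alpha. \tag{21}$$

Let $K'$ be the standard Gaussian density and, for $n\ge2$, let $h_n=(2\log n)^{-1/2}$. Then (1) holds, and $K(|x|/h_n)=n^{-x^2}$.

Draw $Q\in(0,1)$ with $P(Q\le t)=t^\epsilon$. Given $Q$, let $\{\xi(i)\}$ be the stationary Markov chain on $\{0,1\}$ that changes state with probability $Q$ at each step. Let the $U(i)$ be independent and uniform on $[-\epsilon,\epsilon]$, independently of $Q$ and the chain. Set

$$Z(i)=r\xi(i)+U(i),\qquad Y(i)=1,\qquad D=[-\epsilon/2,\epsilon/2].$$

The process is stationary, and $p=1/(4\epsilon)$ on the disjoint intervals $[-\epsilon,\epsilon]$ and $[r-\epsilon,r+\epsilon]$. Also, $\tilde f_n'\equiv1$ and $\ell_n\to0$.

*Verification of the Hypotheses:* The moment condition holds with $M=2$. For $i\ne j$, we have $p_{ij}\le(2\epsilon)^{-2}=4p(x)p(y)$ on the support, which gives (10).

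Given the chain, $\tilde p_n(z)$ is an average of independent terms bounded by $C/h_n$, so its conditional variance is at most $C^2/(nh_n^2)\to0$. Let $\pi_n$ be the fraction of zeros among $\xi(1),\dots,\xi(n)$. The set $D$ lies in the interior of the first interval and at a positive distance from the second. Hence the conditional mean of $\tilde p_n(z)$ is $\pi_n/(2\epsilon)+o(1)$, uniformly over $z\in D$ and over paths of the chain. The ergodic theorem, applied given $Q$, shows that $\pi_n\to1/2$ a.s., and bounded convergence yields (8).

Every centre is within $r+2\epsilon$ of every point of $D$, so $s_n\ge n^{1-(r+2\epsilon)^2}$ on $D$. By (21), both $n^\nu s_n$ and $\lambda_n/n=n^{b-1}s_n$ tend to infinity, uniformly over $D$ and over sample paths. The first fact gives (11). By Lemma 1, the second gives $\max_j|1-v_j|\to0$ with the same uniformity, and hence (9) with $R_1=3$.

*Failure of (12):* Let $E_n$ be the event that $\xi(1)=\dots=\xi(n)=1$. Then

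$$P(E_n)\ge\tfrac12P(Q\le1/n)(1-1/n)^{n-1}\ge n^{-\epsilon}/6.$$

On $E_n$, every entry of $\boldsymbol G_n$ is at least $n^{-4\epsilon^2}$, and $\lambda_n(0)\le n^{b+1-(r-\epsilon)^2}$. Take $z=0$ and $n$ so large that all $v_j\ge1/2$. On $E_n$, (16) then gives

$$1-v_i=\frac{(\boldsymbol G_n\boldsymbol v)_i}{\lambda_n(0)}\ge\tfrac12\,n^{(r-\epsilon)^2-4\epsilon^2-b},\qquad i=1,\dots,n.$$

By (17), the same lower bound holds for $\tilde f_n'(0)-\tilde f_{n,\infty}(0)$. Consequently,

$$\mathbb E[|\tilde f_{n,\infty}(0)-\tilde f_n'(0)|^2]\ge n^{-\gamma}/24.$$

Since $\gamma<\alpha$, this is not $\mathcal O(n^{-\alpha}h_n^{-1})=\mathcal O(n^{-\alpha}\sqrt{\log n})$. □
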